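# When Frozen Experts Move: A Sharp Mixing Threshold and Optimal Rates for Tree-Structured Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured federated LoRA mixes a trainable expert, shared inside a cluster of clients, with a frozen expert averaged over everyone else. The main theorem of FedTreeLoRA asserts an $O(1/\sqrt T)$ rate for this scheme. We show that the assertion fails for two independent reasons and prove a sharp replacement. Convergence is governed by a threshold on the mixing coefficient, set by a single *gain* of the tree. Above the threshold, the method reaches an unavoidable heterogeneity floor, up to a constant factor, at a rate that improves with local steps and layer-wise sharing. The leading term is minimax optimal. Below the threshold, the method can circle forever on every tree that splits, even without noise or within-cluster disagreement. The threshold is exact for balanced trees and for trees that split once. For all other trees we locate the critical loop gain within 6% whenever the mixing coefficients are at least $1/2$.

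## 1 Introduction

Adapting a large language model often requires data that its owners cannot pool. Federated learning (McMahan et al., 2017) lets them train together, and Low-Rank Adaptation (LoRA; Hu et al., 2022) keeps their messages small. Since clients differ, recent methods share only part of what they learn.

FedTreeLoRA (Bian et al., 2026) arranges $N$ clients in a tree and uses finer clusters in deeper layers. At each layer, a client trains a *Cluster Expert* and mixes it with a frozen *External Expert*. Theorem 5.1 of that paper states that the mean squared client gradient is $O(1/\sqrt T)$ after $T$ rounds. The bound does not depend on the tree or the mixing coefficients. It also gains nothing from more clients or more local steps.

The proof relies on what we call the **Free-Aggregation Assumption**: that the server's step changes a client's loss only at second order in the stepsize. In fact the change is of first order, like the client's own progress. We determine when that progress prevails. Our contributions are the following.

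- **A sharp threshold.** We prove a convergence bound above a critical mixing coefficient (Theorem 1) and construct non-convergent runs below it (Theorem 3). Neither convexity nor a bound on the path length of the frozen experts is assumed.
- **An optimal rate.** Suppose layer $l$ has $c_l$ clusters and noise variance $\nu_l^2$, and clients take $E$ local steps. With a suitably small mixing stepsize, the leading term is $\sqrt{\sum_l c_l\nu_l^2/(NET)}$. No algorithm improves on it (Theorem 4). Without noise, the rate is $O(1/T)$.
- **A guarantee without a floor.** Cluster-averaged factor gradients converge under arbitrary heterogeneity if the threshold condition holds at cluster level, or if the External Experts are refreshed at doubling intervals (Theorem 2).

## 2 Related Works

**Personalized Federated Learning.** Pillutla et al. (2022) and Chen et al. (2023) prove non-convex rates for models with shared and private blocks. There, every block follows the gradient of one objective. A frozen expert removes this structure, because each cluster ignores its effect on the others. Training becomes gradient play in a game, which can cycle in general (Mazumdar et al., 2020).

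**Federated Fine-tuning with LoRA.** The alignment assumption comes from Guo et al. (2025), and the frozen average of other clients from FedALT (Bian et al., 2025). Apart from FedTreeLoRA, the closest analyses are those of FedLEASE (Wang et al., 2025) and FLAME (Xiang et al., 2026). The first assumes strong convexity and a contraction condition. The second allows non-convex losses, but its bound contains the path length of the frozen experts divided by $\eta ET$. The generic $O(\eta ET)$ estimate of this length leaves a constant term. Recent rates without frozen experts include $O(T^{-1/2})$ (Ma et al., 2026) and $O((ET)^{-1/2})$ (Jeon et al., 2026). For a single adapter, Mu and Klabjan (2026) and Wang et al. (2026) dispense with bounded factors, an assumption we retain.

**Tools.** Our tree gain is a diagonally scaled norm, as in robust control (Doyle, 1982). Colombino and Smith (2016) showed that such scalings are exact for nonnegative matrices, and Lemma 1(iii) is a version of that fact. We adapt the Moreau-envelope argument of Davis and Drusvyatskiy (2019) and the drift recursion of Karimireddy et al. (2020). Theorem 4 is a direct sum of the hard instances of Arjevani et al. (2023).

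## 3 Preliminaries

### 3.1 Low-Rank Adaptation

An expert is a pair $x=(A,B)$ with product $\pi(x)=BA$. The adjoint of the derivative of $\pi$ is
$$J_x^*G=(B^\top G,\;GA^\top).$$
We write $|\cdot|$ for Euclidean and Frobenius norms. Given bounds $|A|\le M_A$ and $|B|\le M_B$, set
$$M^2=M_A^2+M_B^2,\qquad D=2M_AM_B,\qquad R^2=M^2+D^2.$$
Then $|J_x^*G|\le M|G|$.

### 3.2 Problem Formulation: Tree-Structured Fine-tuning

A tree $\mathcal T$ is a sequence of partitions $P_1,\dots,P_L$ of the clients, each refining the previous one. Layer $l$ has $c_l$ clusters and is *split* if $c_l\ge2$. The cluster of client $k$ is $S_{l,k}$.

For an array $f=(f_{l,k})$, let $(\Pi f)_{l,k}$ be the mean of $f_{l,j}$ over $j\in S_{l,k}$. Let $(Qf)_{l,k}$ be the mean over $j\notin S_{l,k}$, or zero if the layer is not split. We call $f$ *cluster-constant* if $\Pi f=f$. Put
$$|f_k|^2=\sum_l|f_{l,k}|^2,\qquad \|f\|^2=\frac1N\sum_k|f_k|^2.$$

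With Cluster Experts $x=\Pi x$, External Experts $y=Qx$ and private coefficients $\lambda$, client $k$ has weights and loss
$$W_{l,k}=W_{0,l}+\lambda_{l,k}\pi(x_{l,k})+(1-\lambda_{l,k})\pi(y_{l,k}),\qquad F_k(x_k,y_k,\lambda_k)=\mathcal L_k(W_k).$$
In each round, every client holds $y_k$ fixed and takes $E$ stochastic steps
$$x_k\leftarrow x_k-\eta\widehat\nabla_xF_k,\qquad \lambda_k\leftarrow\operatorname{Proj}_{[\underline\lambda,1]^L}\bigl(\lambda_k-\alpha\eta\widehat\nabla_\lambda F_k\bigr).$$
The server then sets $x\leftarrow\Pi x$ and $y\leftarrow Qx$.

Here $\alpha,\underline\lambda\in(0,1]$. Bian et al. (2026) use $\alpha=1$ and the interval $[0,1]$, which gives the same run as long as the coefficients stay at least $\underline\lambda$. As in their proof, the tree and the initial point are given.

At the start of a round, write
$$G_k=\nabla\mathcal L_k(W_k),\quad X=J_x^*G,\quad Y=J_y^*G,\quad U=\lambda X,\quad V=(1-\lambda)Y.$$
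Thus $U_k=\nabla_xF_k$ and $V_k=\nabla_yF_k$. The quantity bounded in their theorem, and the within-cluster disagreement along the run, are
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|G^t\|^2,\qquad \zeta_T^2=\frac1T\sum_{t<T}\mathbb E\|G^t-\Pi G^t\|^2.$$

## 4 Motivational Studies

Stage 2 of the proof in Bian et al. (2026) bounds the squared aggregation displacement by $O(\eta^2)$. It then assigns the same order to the inner product of that displacement with the gradient, which is only $O(\eta)$. This has two consequences.

**Observation 1: Disagreement inside a cluster leaves a floor.** Take two clients in one cluster, one layer, $W_0=0$, $E=1$ and exact gradients. Let
$$H=e_1e_2^\top+e_2e_1^\top,\qquad \mathcal L_{1,2}(W)=\tfrac12|W-e_1e_1^\top\pm H|^2.$$
Start at $B=A^\top=e_1$ and $\lambda=1$. The gradients are $\pm H$ and the $\lambda$-derivatives vanish. The factor updates cancel on averaging, so $\mathcal G_T=2$ for all $T$.

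For $\eta\le1$, all assumptions of their Theorem 5.1 hold with absolute constants, including $\mu_A=\mu_B=1/2$. That theorem is therefore false as stated. More generally, $\mathcal G_T\ge\zeta_T^2$, since $\Pi$ is an orthogonal projection.

**Observation 2: A frozen expert can undo all progress.** Take two singleton clusters, so that $\zeta_T=0$, $y_1=x_2$ and $y_2=x_1$. One exact expert step followed by aggregation changes $\mathcal L_1+\mathcal L_2$ by
$$-\eta\bigl(|U_1|^2+|U_2|^2+\langle V_1,U_2\rangle+\langle V_2,U_1\rangle\bigr)+O(\eta^2).$$
Theorem 3 shows that the cross terms can cancel the descent forever. Adding a heterogeneity term is thus not enough to repair the theorem.

## 5 Methodology: A Small-Gain Analysis

### 5.1 The Gain of a Tree

For positive client weights $w$, let $\langle f,g\rangle_w=\frac1N\sum_kw_k\langle f_k,g_k\rangle$. Define
$$\omega(w)=\max_{0\ne f=\Pi f}\frac{\|Qf\|_w}{\|f\|_w},\qquad \omega=\inf_{w>0}\omega(w).$$
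Scalar and matrix-valued arrays give the same value. The weights appear only in the analysis. If no layer is split, then $\omega=0$.

**Lemma 1.** *Suppose some layer is split.*

(i) *$1\le\omega\le\sqrt{2+\ln N}$. If no cluster of a split layer has more than $N/2$ clients, then $\omega(\mathbf 1)\le\sqrt2$.*

(ii) *If the clusters within each layer have equal size, then $\omega(\mathbf1)=1$. If all split layers use one partition, then $\omega(w)=1$ for $w_k=N-|S_{L,k}|$.*

(iii) *The infimum is attained. There is a nonnegative cluster-constant scalar array $f$, supported on split layers, with $|(Qf)_k|=\omega|f_k|>0$ for every $k$.*

### 5.2 The Mixing Threshold

Let $\chi$ satisfy $|Y_k|\le\chi|X_k|$ along the run. It compares a client's sensitivity to its two experts. Under the alignment condition $|X_k|^2\ge\mu|G_k|^2$, one can always take $\chi=M/\sqrt\mu$. The loop gain is
$$\rho(w)=\frac{1-\underline\lambda}{\underline\lambda}\,\chi\,\omega(w),\qquad \rho=\min_w\rho(w).$$
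Thus $\rho<1$ exactly when
$$\underline\lambda>\frac{\chi\omega}{1+\chi\omega}.$$

Call $w$ *even* if $(1-\underline\lambda)\operatorname{mean}_Sw\le2\min_Sw$ for every cluster $S$ of every split layer. Set $\vartheta(w)=1$ for even weights, and $\vartheta(w)=(1+\underline\lambda)/(2\sqrt{\underline\lambda})$ otherwise.

### 5.3 Convergence Analysis

We assume $\sigma$-smooth losses with mean initial gap at most $\Delta$, and gradient variance at most $\nu_l^2$ in layer $l$ and $\nu^2$ in total. We also assume bounded factors and alignment. Appendix A.1 states these as Assumptions 1–4.

Let $\mathcal D$ be the compact convex set of client parameters with bounded factors and coefficients in $[\underline\lambda,1]$. Let $\bar G$ bound every $|\nabla\mathcal L_k|$ on the corresponding weights. Put
$$K=\sigma R^2+(1+2M)\bar G,\qquad \hat\sigma=K/M^2,$$
$$\nu_{\mathcal T}^2=\frac1N\min\Bigl\{\sum_lc_l\nu_l^2,\;c_L\nu^2\Bigr\},\qquad \Sigma^2=\nu_{\mathcal T}^2+\alpha^{3/2}\frac{D^2}{M^2}\nu^2.$$
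For $v\ge0$, define the rate and stepsize
$$\mathcal R_T(v)=\sqrt{\frac{\hat\sigma\Delta\Sigma^2}{ET}}+\Bigl(\frac{\hat\sigma\Delta v}{T}\Bigr)^{2/3}+\frac{\hat\sigma\Delta}{T},$$
$$\eta_T(v)=\frac1{KE}\min\Bigl\{c,\ \sqrt{\frac{\hat\sigma\Delta E}{\Sigma^2T}},\ \Bigl(\frac{\hat\sigma\Delta}{v^2T}\Bigr)^{1/3}\Bigr\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose $\vartheta(w)\rho(w)<1$ for some $w\in[1,\bar w]^N$. With $\eta=\eta_T(\nu/\sqrt E)$,*
$$\zeta_T^2\;\le\;\mathcal G_T\;\le\;C\bigl[\zeta_T^2+\mathcal R_T(\nu/\sqrt E)\bigr].$$
*The constants $c\in(0,1]$ and $C$ depend only on upper bounds for $1/\underline\lambda$, $R^2/\mu$, $\bar w$, $\omega(w)$ and $1/(1-\vartheta(w)\rho(w))$.*

Above the threshold, the client gradients therefore vanish on average if and only if the within-cluster disagreement does. For singleton clusters there is no floor.

With the original choice $\alpha=1$, the leading term is $O((ET)^{-1/2})$, and exact gradients give $O(1/T)$. Taking $\alpha\le(M\nu_{\mathcal T}/(D\nu))^{4/3}$ gives $\Sigma^2\le2\nu_{\mathcal T}^2$. The variance of each layer is then divided by its mean cluster size $N/c_l$.

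The floor disappears if we measure $\Pi U$, the gradient of each cluster's mean loss with respect to its own expert.

**Theorem 2.** *Let Assumptions 1–3 hold, and put $v^2=\bar G^2+\nu^2/E$.*

(a) *Suppose $\omega(\mathbf1)\|\Pi V^t\|\le\rho'\|\Pi U^t\|$ in every round, where $\rho'<1$. With $\eta=\eta_T(v)$,*
$$\frac1T\sum_{t<T}\mathbb E\|\Pi U^t\|^2\le CM^2\,\mathcal R_T(v),$$
*where $c,C$ depend only on $\rho'$, $\omega(\mathbf1)$ and $R/M$.*

(b) *Suppose instead that $y$ is refreshed only between epochs of lengths $1,2,\dots,2^{J-1}$, so that $T=2^J-1$. Replace $\Delta$ by $\bar\Delta=\max_k(\max_{\mathcal D}F_k-\inf\mathcal L_k)$, and use stepsize $\eta_{2^j}(v)$ in the epoch of length $2^j$. Then the same bound holds without any gain condition, with the last term of $\mathcal R_T$ multiplied by $J$. The constants depend only on $R/M$.*

Appendix A proves both theorems.

## 6 Sharpness

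### 6.1 The Threshold

**Theorem 3.** *Fix a tree with a split layer, and $\underline\lambda\in(0,1)$ and $\chi$ with $\rho>1$. For every $\eta\in(0,1]$, there are losses and an initial point with the following properties, for $E=1$, exact gradients and any $\alpha$.*

- *Assumptions 1–4 hold for all time, with constants independent of $\eta$.*
- *Every $\lambda$-derivative vanishes along the run, and $G^t=\Pi G^t$.*
- *$\|G^t\|^2\ge c_0>0$ for all $t$, with $c_0$ independent of $\eta$.*

*Moreover $M/\sqrt\mu\le3(1+\chi_0)$, where $\chi_0=\underline\lambda/((1-\underline\lambda)\omega)$.*

By Theorems 1 and 3, the critical value of $\rho$ is exactly $1$ whenever an optimal $w$ is even. This covers both families in Lemma 1(ii), including the single-split trees that Bian et al. (2026) report for QQP and SST-2. It also covers any fixed tree once $\underline\lambda$ is close enough to one. In all other cases the critical value lies in $[2\sqrt{\underline\lambda}/(1+\underline\lambda),\,1]$, which is inside $[0.94,1]$ for $\underline\lambda\ge1/2$.

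### 6.2 The Rate

**Theorem 4.** *Fix a tree, $E$, $T$ and $\sigma,\Delta,\nu_1,\dots,\nu_L>0$, and let $\nu^2=\sum_l\nu_l^2$. There is a distribution over problems satisfying Assumptions 1–2 on which every algorithm with $ET$ oracle calls per client has outputs satisfying*
$$\frac1N\sum_k\mathbb E|\nabla\mathcal L_k(\widehat W_k)|^2\ge c\min\Bigl\{\sigma\Delta,\sqrt{\frac{\sigma\Delta\nu_{\mathcal T}^2}{ET}}\Bigr\},$$
*for a universal $c>0$. The algorithm may use unrestricted weights and communication.*

*On these problems FedTreeLoRA can be initialized so that Assumptions 3–4 hold at the stepsize of Theorem 1. The quantities $R^2/\mu$, $\chi$ and $\hat\sigma/\sigma$ can be made arbitrarily close to $1$, and $\zeta_T$ and $D/M$ arbitrarily close to $0$.*

For example, if $\omega(\mathbf1)\le\sqrt2$ and $\underline\lambda\ge3/4$, then Theorems 1 and 4 agree up to a universal constant for all large $T$.

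## 7 Conclusion

Refreshing frozen experts creates a feedback loop between clusters, and the gain of that loop decides whether convergence can be guaranteed. When the gain is small, tree-structured LoRA reaches its heterogeneity floor with an optimal leading rate.

Our results are worst-case statements and do not dispute the experiments of Bian et al. (2026). We leave open the case $\rho=1$, the window for uneven weights, the optimality of the $T^{-2/3}$ term, and the removal of the bounded-factor assumption.

## Appendix A. Convergence Analysis: Assumptions and Proofs

### A.1 Assumptions

**Assumption 1 (Smoothness).** Each $\mathcal L_k$ has a $\sigma$-Lipschitz gradient, and $\frac1N\sum_k(\mathcal L_k(W_k^0)-\inf\mathcal L_k)\le\Delta$, where $\Delta>0$.

**Assumption 2 (Noise).** Given the past, the stochastic gradients of the $\mathcal L_k$ are unbiased and independent across clients. Their variance is at most $\nu_l^2$ in layer $l$ and at most $\nu^2$ in total.

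**Assumption 3 (Bounded factors).** Almost surely, all iterates, including local ones, satisfy $|A|\le M_A$ and $|B|\le M_B$.

**Assumption 4 (Alignment).** Almost surely, at the start of every round, $|X_k|^2\ge\mu|G_k|^2$ and $|Y_k|\le\chi|X_k|$ for all $k$. Here $0<\mu\le M^2$.

The alignment inequalities of Bian et al. (2026) imply Assumption 4 with $\mu=\mu_A+\mu_B$ and $\chi=M/\sqrt\mu$. Their second-moment bound implies our variance bounds. We make independent sampling explicit, and we use the usual two-sided smoothness where they write only the upper inequality.

**Smoothness in the parameters.** On $\mathcal D$, the Jacobian of the map $z=(x_k,y_k,\lambda_k)\mapsto W_k$ has norm at most $R$. In one layer, its second derivative along $\dot z$ is
$$2\lambda\pi(\dot x)+2(1-\lambda)\pi(\dot y)+2\dot\lambda(J_x\dot x-J_y\dot y),$$
which has norm at most $(1+2M)|\dot z|^2$. By the chain rule, $\nabla F_k$ is $K$-Lipschitz on $\mathcal D$.

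### A.2 Descent in One Round

**Notation within one round.** Condition on the start of the round, and mark its end by $+$. Put $h=\eta E$, $u=\Pi U$ and
$$F=\frac1N\sum_kw_k(F_k-\inf\mathcal L_k).$$
Define the cluster-constant array $\Gamma$ by
$$\langle\Gamma,f\rangle=\langle U,f\rangle_w+\langle V,Qf\rangle_w\qquad\text{for all }f=\Pi f.$$
It is the gradient of $F$ when $y$ moves with $x$. We have $\|u\|\le M\|G\|$ and $\|\Gamma\|\le\bar w(1+\omega(w))M\|G\|$.

Projecting a noisy step creates a first-order bias. To absorb it, we use the potential
$$\Phi=\min_{\ell\in[\underline\lambda,1]^{L\times N}}\Bigl\{F(x,y,\ell)+\frac{\|\ell-\lambda\|_w^2}{2\tau}\Bigr\},\qquad \tau=\frac{\sqrt\alpha}{aK},\quad a\ge4.$$
Clearly $0\le\Phi\le F$. The minimizer $\hat\lambda$ is unique because $\tau K<1$. Write $d=\lambda-\hat\lambda$.

**Lemma 2.** *Let Assumptions 1–3 hold. For every $\epsilon\in(0,1]$ there are $a,c,C$, depending only on $\epsilon$, $\bar w$ and $\omega(w)$, such that $Kh\le c$ implies*
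$$\mathbb E\Phi^+\le\Phi-h\langle\Gamma,u\rangle+\epsilon h\bigl(\|\Gamma\|^2+\|u\|^2\bigr)+\frac{CKh^2M^2\Sigma^2}E+CK^2h^3R^2\Bigl(\|G\|^2+\frac{\nu^2}E\Bigr).$$

*Proof.* **Stage 1: local drift.** Fix a client and index its local steps by $e$. Let $\delta^e=(x^e-x^0,(\lambda^e-\lambda^0)/\alpha)$, so that $|z^e-z^0|\le|\delta^e|$. Projection is nonexpansive, and $|\nabla F_k(z^e)|\le R|G_k|+K|\delta^e|$. Hence, for $Kh\le1/2$,
$$\begin{aligned}\mathbb E|\delta^{e+1}|^2&\le\bigl(1+\tfrac1E\bigr)\mathbb E|\delta^e|^2+4E\eta^2\bigl(R^2|G_k|^2+K^2\mathbb E|\delta^e|^2\bigr)+\eta^2R^2\nu^2\\&\le\bigl(1+\tfrac2E\bigr)\mathbb E|\delta^e|^2+\eta^2R^2\bigl(4E|G_k|^2+\nu^2\bigr).\end{aligned}$$
Since $\sum_{i<E}(1+2/E)^i\le4E$, averaging over clients gives
$$\mathbb E\|\delta^e\|^2\le\mathcal E:=16h^2R^2\bigl(\|G\|^2+\nu^2/E\bigr).\tag{1}$$

**Stage 2: tree-structured aggregation.** Let $U^e$ and $\widehat U^e$ be the exact and stochastic expert gradients at step $e$. Then $x^+-x=-h(u+b+n)$, where
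$$b=\frac1E\sum_e\Pi(U^e-U),\qquad n=\frac1E\sum_e\Pi(\widehat U^e-U^e).$$
By (1), $\mathbb E\|b\|^2\le K^2\mathcal E$. The noise terms are centered and orthogonal across steps and clients. Thus $\mathbb En=0$ and
$$\mathbb E\|n\|^2=\frac1{NE^2}\sum_{e,k,l}\frac{\mathbb E|\widehat U^e_{l,k}-U^e_{l,k}|^2}{|S_{l,k}|}\le\frac{M^2\nu_{\mathcal T}^2}E.$$
The last step uses $\sum_k|S_{l,k}|^{-1}=c_l$ and $|S_{l,k}|\ge|S_{L,k}|$.

Let $\hat\Gamma$ be $\Gamma$ evaluated at $\hat\lambda$, so that $\|\hat\Gamma-\Gamma\|\le CK\|d\|$. Since $y^+-y=Q(x^+-x)$, smoothness gives
$$F(x^+,y^+,\hat\lambda)\le F(x,y,\hat\lambda)+\langle\hat\Gamma,x^+-x\rangle+CK\|x^+-x\|^2.$$
The expected linear term is at most
$$-h\langle\Gamma,u\rangle+hK\|\Gamma\|\sqrt{\mathcal E}+ChK\|d\|\bigl(\|u\|+K\sqrt{\mathcal E}\bigr).$$
Also $\mathbb E\|x^+-x\|^2\le3h^2(\|u\|^2+K^2\mathcal E+M^2\nu_{\mathcal T}^2/E)$. For small $Kh$, Young's inequality yields
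$$\begin{aligned}\mathbb EF(x^+,y^+,\hat\lambda)-F(x,y,\hat\lambda)\le{}&-h\langle\Gamma,u\rangle+\epsilon h\bigl(\|\Gamma\|^2+\|u\|^2\bigr)\\&+C_1hK^2\bigl(\|d\|^2+\mathcal E\bigr)+C_1Kh^2M^2\nu_{\mathcal T}^2/E,\end{aligned}\tag{2}$$
where $C_1$ does not depend on $a$.

**Stage 3: mixing coefficients.** Fix a client again. Let $\hat g=\nabla_\lambda F_k(x,y,\hat\lambda)$. Optimality of $\hat\lambda$ gives
$$\hat\lambda=\operatorname{Proj}\bigl(\hat\lambda-\alpha\eta(\hat g-d/\tau)\bigr).$$
Set
$$d^e=\lambda^e-\hat\lambda,\qquad p^e=d+\tau\bigl(\nabla_\lambda F_k(z^e)-\hat g\bigr),\qquad \theta=\alpha\eta/\tau,\qquad s_e=\sqrt\alpha\,|\delta^e|.$$
We require $Kh\le1/(4a)$, so that $\theta\le1/4$. Nonexpansiveness gives
$$\mathbb E|d^{e+1}|^2\le\mathbb E|d^e-\theta p^e|^2+\alpha^2\eta^2D^2\nu^2.$$
We have $|d^e-d|\le s_e$ and $|p^e-d|\le(s_e+|d|)/4$. Therefore $|p^e|^2\le2(|d|^2+s_e^2)$ and
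$$\langle d^e,p^e\rangle\ge\tfrac34|d|^2-\tfrac32s_e|d|-\tfrac14s_e^2\ge\tfrac12|d|^2-\tfrac52s_e^2.$$
It follows that
$$|d^e-\theta p^e|^2\le|d^e|^2-\tfrac\theta2|d|^2+6\theta s_e^2.$$
Sum over steps and weighted clients, using $E\theta/\tau=a^2K^2h$:
$$\frac{\mathbb E\|\lambda^+-\hat\lambda\|_w^2-\|d\|_w^2}{2\tau}\le-\frac{a^2K^2h}4\|d\|^2+3\bar wa^2K^2h\mathcal E+\frac{\bar waKh^2\alpha^{3/2}D^2\nu^2}{2E}.\tag{3}$$

Taking $\ell=\hat\lambda$ in the definition of $\Phi^+$ bounds $\mathbb E\Phi^+-\Phi$ by the sum of (2) and (3). Choose $a^2\ge4C_1$, so that the $\|d\|^2$ terms have a nonpositive sum, and insert (1). ∎

### A.3 The Small-Gain Inequality

**Lemma 3.** *Under the hypotheses of Theorem 1, with $\zeta=\|G-\Pi G\|$,*
$$\langle\Gamma,u\rangle\ge\tfrac12\bigl(1-\vartheta(w)\rho(w)\bigr)\underline\lambda^2\mu\|G\|^2-CM^2\zeta^2.$$

*Proof.* Write $\bar X=\Pi X$, $\bar\lambda=\Pi\lambda$ and $\vartheta=\vartheta(w)$. Since $x$ is cluster-constant, $\bar X=J_x^*\Pi G$. Hence
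$$\|X-\bar X\|\le M\zeta,\qquad \|u-\bar\lambda\bar X\|=\|\Pi(\lambda(X-\bar X))\|\le M\zeta.$$
Assumption 4 gives $\|V\|_w\le(1-\underline\lambda)\chi\|X\|_w$.

Let $m=\bar\lambda$ on split layers and $m=\underline\lambda$ elsewhere, so that $Q(\bar\lambda\bar X)=Q(m\bar X)$. Replacing $u$ by $\bar\lambda\bar X$, and then $X$ by $\bar X$, we obtain
$$\langle\Gamma,u\rangle\ge I-\underline\lambda\,\rho(w)\|\bar X\|_w\|m\bar X\|_w-CM^2\|G\|\zeta,\qquad I=\langle\lambda\bar X,\bar\lambda\bar X\rangle_w.\tag{4}$$

In $I$ we may replace $\lambda$ by its $w$-weighted cluster mean $\tilde\lambda$. Put $s=\underline\lambda$ if $w$ is even and $s=\sqrt{\underline\lambda}$ otherwise. We claim that, on every cluster,
$$\tilde\lambda\bar\lambda\ge\frac{\underline\lambda}{2\vartheta}\Bigl(s+\frac{m^2}s\Bigr).\tag{5}$$

- On an unsplit layer, the right side equals $\underline\lambda^2$, so (5) holds.
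- On a split layer with even $w$, we have $\tilde\lambda-\underline\lambda\ge\frac{\min_Sw}{\operatorname{mean}_Sw}(\bar\lambda-\underline\lambda)\ge\frac{1-\underline\lambda}2(\bar\lambda-\underline\lambda)$. Since $\bar\lambda(1-\underline\lambda)\ge\bar\lambda-\underline\lambda$, this gives $2\bar\lambda(\tilde\lambda-\underline\lambda)\ge(\bar\lambda-\underline\lambda)^2$, which is (5).
- Otherwise, the right side is $\underline\lambda(\underline\lambda+\bar\lambda^2)/(1+\underline\lambda)$. This is at most $\underline\lambda\bar\lambda$, because $(\bar\lambda-\underline\lambda)(1-\bar\lambda)\ge0$.

By (5) and the AM–GM inequality, $\vartheta I\ge\underline\lambda\|\bar X\|_w\|m\bar X\|_w$. The first two terms on the right of (4) thus sum to at least $(1-\vartheta\rho(w))I$. Finally,
$$I\ge\underline\lambda^2\|\bar X\|^2=\underline\lambda^2\bigl(\|X\|^2-\|X-\bar X\|^2\bigr)\ge\underline\lambda^2\bigl(\mu\|G\|^2-M^2\zeta^2\bigr).$$
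Young's inequality applied to $\|G\|\zeta$ finishes the proof. ∎

### A.4 Proofs of Theorems 1 and 2

**Theorem 1.** The lower bound was noted in Observation 1. For the upper bound, insert Lemma 3 into Lemma 2. Choose $\epsilon$, and then $c$, so that the positive multiples of $\|G\|^2$ total at most half the negative one. Telescope, using $0\le\Phi$ and $\Phi^0\le\bar w\Delta$. With $\gamma=Kh\le c$ and $v=\nu/\sqrt E$, this gives
$$\mathcal G_T\le C\zeta_T^2+C\Bigl[\frac{\hat\sigma\Delta}{\gamma T}+\frac{\gamma\Sigma^2}E+\gamma^2v^2\Bigr].\tag{6}$$
At $\eta=\eta_T(v)$, the bracket is at most $C\mathcal R_T(v)$. ∎

**Theorem 2.** For (a), take $w=\mathbf1$. Since $Qf$ is cluster-constant,
$$\|\Gamma-u\|\le\omega(\mathbf1)\|\Pi V\|\le\rho'\|u\|.$$
Hence $\langle\Gamma,u\rangle\ge(1-\rho')\|u\|^2$ and $\|\Gamma\|\le2\|u\|$. Apply Lemma 2 with $\epsilon=(1-\rho')/10$ and $\|G\|\le\bar G$. Telescoping bounds the mean of $\mathbb E\|u\|^2$ by $CM^2$ times the bracket in (6), now with $v^2=\bar G^2+\nu^2/E$.

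For (b), Lemma 2 uses the update of $y$ only through $y^+-y=Q(x^+-x)$. Within an epoch it therefore applies with $Q=0$ and $\Gamma=u$. Each epoch starts with $\Phi\le\bar\Delta$. Apply the preceding argument to each epoch and sum the bounds $CM^2\,2^j\mathcal R_{2^j}(v)$. The first two terms form geometric series, and the third contributes $CM^2J\hat\sigma\bar\Delta$. ∎

## Appendix B. Proof of Lemma 1

**(i)** A constant array on a split layer shows $\omega\ge1$. For the upper bound, let
$$w_j=\max\bigl\{1/(N-|S|):\ S\text{ is a cluster of some layer},\ j\notin S\bigr\}.$$
Jensen's inequality gives $(Qf)_{l,k}^2\le\sum_jw_jf_{l,j}^2$, so $\omega(w)^2\le\sum_kw_k$.

Clusters larger than $N/2$ intersect pairwise, and so form a chain. Number the clients so that the complements of these clusters are initial segments. Then $w_j\le\max\{1/j,2/N\}$, and these bounds sum to at most $2+\ln N$.

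If all clusters of split layers have size at most $N/2$, then $(Qf)_{l,k}^2\le\frac2N\sum_jf_{l,j}^2$. This gives $\omega(\mathbf1)\le\sqrt2$.

**(ii)** Both claims follow from
$$\sum_k(N-|S_{l,k}|)(Qf)_{l,k}^2\le\sum_k\sum_{j\notin S_{l,k}}f_{l,j}^2=\sum_j(N-|S_{l,j}|)f_{l,j}^2.$$

**(iii)** Normalize $\sum_kw_k=1$. The function $\omega(w)$ is continuous and depends only on the totals $w(S)$ for $S\in P_L$. Testing on the indicator of $S$ gives
$$\omega(w)^2\ge\frac{1-w(S)}{N^2w(S)}.$$
The infimum is therefore attained at some $w^*>0$.

Let $\phi$ range over nonnegative cluster-constant arrays supported on split layers, with entries summing to one. Define
$$\psi_k(\phi)=|(Q\sqrt\phi)_k|^2-\omega^2\sum_l\phi_{l,k}.$$
Each $\psi_k$ is continuous and concave, since its first term is a nonnegative combination of geometric means.

For $w>0$, the norm $\omega(w)\ge\omega$ is attained on a nonnegative array, so $\max_\phi\sum_kw_k\psi_k(\phi)\ge0$. By continuity this holds on the closed simplex of weights. The minimax theorem gives a single $\phi$ with $\psi_k(\phi)\ge0$ for all $k$.

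Since $\sum_kw_k^*\psi_k(\phi)\le0$, all these values are zero. Take $f=\sqrt\phi$. If $f_k=0$ for some $k$, then $(Qf)_k=0$ too. Then $f$ vanishes inside and outside every cluster of $k$, which contradicts $\phi\ne0$. ∎

## Appendix C. Proof of Theorem 3

We prescribe a rotating trajectory, find gradients that generate it, and integrate those gradients to losses.

Put $W_0=0$ and set every coefficient to $\lambda=\underline\lambda$. Take $f$ from Lemma 1(iii) and let $\bar f=Qf$. The losses will ignore unsplit layers, whose factors we set to zero. In this appendix a bar denotes the external average.

**The trajectory.** Work in $\mathbb R^{N+1}\oplus\mathbb R^2$, with basis $e_0,\dots,e_N$ in the first summand. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Choose $|q|=1$ with $|1-q|=\eta$, and put $\beta=(1-q)/\eta$. Then $|\beta|=1$ and $\operatorname{Re}\beta=\eta/2$.

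Fix a small $\varepsilon>0$. For a cluster $S$ of a split layer, suppress the indices and set
$$B^t=(A^t)^\top=\xi^t=(a,\ \varepsilon fq^t),\qquad a=e_0+e_{\min S}.$$
The external factor is $\bar\xi^t=(\bar a,\varepsilon\bar fq^t)$, where $\bar a=Qa$. The vectors $p=e_{\min S}$ and $p'=e_0-e_{\min S}$ satisfy
$$\langle p,a\rangle=\langle p',\bar a\rangle=1,\qquad \langle p,\bar a\rangle=\langle p',a\rangle=0.$$

**The gradients.** Let $\gamma^t=\varepsilon\beta q^t$ and $m=\langle\gamma^t,\varepsilon q^t\rangle=\varepsilon^2\eta/2$. Define
$$g=\frac f\lambda\,p-\frac{\bar f}{(1-\lambda)\omega^2}\,p',\qquad G^t=\begin{pmatrix}H&g(\gamma^t)^\top\\ \gamma^tg^\top&0\end{pmatrix},$$
$$H=-mf\bigl(gp^\top+pg^\top-\langle g,a\rangle pp^\top\bigr)+m\bigl(f\langle g,a\rangle-2\bar f\langle g,\bar a\rangle\bigr)p'p'^\top.$$
The matrix $G^t$ is symmetric and is the same for all clients in the cluster.

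Since $Ha=-mfg$, we have $G^t\xi^t=(0,f\gamma^t/\lambda)$. Both factor updates therefore give
$$\xi^t-\eta\lambda G^t\xi^t=\bigl(a,\ \varepsilon fq^t(1-\eta\beta)\bigr)=\xi^{t+1}.$$
Also,
$$(\bar\xi^t)^\top G^t\bar\xi^t=\bar a^\top H\bar a+2m\bar f\langle g,\bar a\rangle=mf\langle g,a\rangle=(\xi^t)^\top G^t\xi^t.$$
The $\lambda$-derivative is the difference of the two outer expressions, so it vanishes.

**The losses.** Let $z=\lambda fa+(1-\lambda)\bar f\bar a$. Stack $z$ and $g$ over the split layers of client $k$ to get vectors $z_k$ and $g_k$. We have $z_k\ne0$, since $\langle z,p\rangle=\lambda f$ and $f_k\neq0$. Lemma 1(iii) gives the key identity
$$\langle z_k,g_k\rangle=|f_k|^2-|\bar f_k|^2/\omega^2=0.$$

Let $Z(W)$ be the two-row matrix formed by concatenating the lower-left blocks of $(W_l+W_l^\top)/2$ over split layers. Let $W_l^{11}$ be the upper-left block. Define
$$\mathcal L_k(W)=\sum_{l\text{ split}}\langle H_{l,k},W_l^{11}\rangle+\frac2{|z_k|^2}\bigl\langle\beta Z(W)z_k,\;Z(W)g_k\bigr\rangle.$$
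On the trajectory, $Z=\varepsilon q^tz_k^\top$, so $Zg_k=0$. The $Z$-gradient of the second term is then $2\gamma^tg_k^\top$. Hence $\nabla\mathcal L_k(W_k^t)=G_k^t$, and the algorithm follows the prescribed trajectory exactly.

The coefficients of these quadratics, and all iterates, are bounded uniformly in $\eta\in(0,1]$. Multiply each loss by one smooth compactly supported function that equals one on a sufficiently large ball. The run is unchanged. The losses and their first two derivatives are now bounded uniformly in $\eta$.

**The constants.** Uniformly in $t$ and $\eta$, as $\varepsilon\to0$,
$$|X_k|^2=\frac{2\varepsilon^2|f_k|^2}{\lambda^2},\qquad |Y_k|^2=\frac{2\varepsilon^2|f_k|^2}{(1-\lambda)^2\omega^2}+O(\varepsilon^4),\qquad |G_k|^2=2\varepsilon^2|g_k|^2+O(\varepsilon^4).$$
Thus $|Y_k|/|X_k|\to\chi_0$, and $\chi_0<\chi$ because $\rho>1$.

Moreover $|g_k|\le(1+\sqrt2\chi_0)|f_k|/\lambda$, and we may take $M^2\to4$. For a fixed small $\varepsilon$, Assumption 4 therefore holds with $M/\sqrt\mu\le3(1+\chi_0)$. By symmetry, the two separate alignment inequalities of Bian et al. (2026) hold with $\mu_A=\mu_B=\mu/2$.

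Finally, $\|G^t\|^2\ge2\varepsilon^2\|g\|^2>0$ for all $t$. ∎

## Appendix D. Proof of Theorem 4

We use the following form of Theorem 3 of Arjevani et al. (2023). For $\sigma,\delta,s>0$ and $n\ge1$, there are a distribution over $\sigma$-smooth functions $\phi$ with $\phi(0)-\inf\phi\le\delta$ and an unbiased oracle of variance at most $s^2$ with this property: after $n$ calls, every randomized algorithm has
$$\mathbb E|\nabla\phi(\hat x)|^2\ge c\min\bigl\{\sigma\delta,\sqrt{\sigma\delta s^2/n}\bigr\}.$$
The oracle's seed is a Bernoulli variable whose law depends only on these parameters. Its noise is therefore uniformly bounded.

**The lower bound.** For $S\in P_l$, put $\theta_{l,S}=\nu_l^2/(|S|\nu_{\mathcal T}^2)$. Here $\nu_{\mathcal T}^2=\sum_lc_l\nu_l^2/N$, so
$$\sum_l\sum_{S\in P_l}\frac{|S|}N\,\theta_{l,S}=1.$$
Draw independent functions $\phi_{l,S}$ with $\delta=\theta_{l,S}\Delta$, $s=\nu_l$ and $n=|S|ET$. Pad them to a common dimension with unused coordinates. Let the layer weights be column vectors starting at zero, and set
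$$\mathcal L_k(W)=\sum_l\phi_{l,S_{l,k}}(W_l).$$
With independent oracle seeds, Assumptions 1–2 hold.

Condition on all blocks other than $(l,S)$. Any federated algorithm then becomes a randomized algorithm making at most $|S|ET$ calls to $\phi_{l,S}$. For each $k\in S$,
$$\mathbb E|\nabla\phi_{l,S}(\widehat W_{l,k})|^2\ge c\,\theta_{l,S}\min\bigl\{\sigma\Delta,\sqrt{\sigma\Delta\nu_{\mathcal T}^2/(ET)}\bigr\}.$$
Summing over layers and averaging over clients proves the bound.

**The remaining assumptions.** Use rank one and $W_0=0$. Start from $A=a\in\mathbb R$, $B=0$ and $\lambda=\underline\lambda$. Consider any $\eta\le1/(\sigma Ea^2)$. This range contains the stepsize of Theorem 1, because $K\ge\sigma a^2$.

The noise is bounded, and $|\nabla\phi(0)|^2\le2\sigma\delta$. Let $a\to\infty$ with all other parameters fixed. Induction over the finitely many steps shows that all weights and stochastic gradients are $O(1)$, and that
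$$B=O(a^{-1}),\qquad A=a+O(a^{-3}),\qquad \lambda=\underline\lambda+O(a^{-2}).$$
These estimates are uniform over the instances, the seeds and $\eta$.

We may thus take $M^2=a^2+o(1)$ and $\mu=a^2-o(1)$, with $D$ and $\bar G$ bounded. Then $R^2/\mu$, $\chi=M/\sqrt\mu$ and $\hat\sigma/\sigma$ tend to $1$, and $D/M\to0$. Clients in one cluster share that layer's function, and their weights in that layer differ by $O(a^{-2})$. Hence $\zeta_T\to0$. ∎
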